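# The Worst-Case Growth of Explicit Solutions in Input-Constrained MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the explicit solution of input-constrained linear model predictive control can grow with the horizon $N$ when the plant and the weights are fixed. With $n_u$ bounded inputs there are $3^{n_uN}$ candidate active sets. We show that, for every plant, at most $\mathrm{poly}(N)\,2^{n_uN}$ of them are ever optimal, and that the base $2$ cannot be lowered. For an open set of stable plants with three states and one input, the explicit solution has at least $2^N$ affine pieces at every horizon. For almost all of these plants, the applied control alone has at least $2^{N-1}$ different gains. Exponential growth also occurs in single-input regulation to the origin, with any terminal weight. As a consequence, the connected-graph method of Arnström and Axehill examines exponentially fewer active sets than exhaustive enumeration for every fixed plant, and it is worst-case optimal up to a polynomial factor.

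## I. Introduction

A linear model predictive control (MPC) law with bounded inputs is defined by the problem

$$
\begin{aligned}
&\underset{u_0,\dots,u_{N-1}}{\text{minimize}} && \tfrac12 x_N^TPx_N+\tfrac12\sum_{k=0}^{N-1}\big(x_k^TQx_k+v_k^TRv_k\big)\\
&\text{subject to} && x_{k+1}=Ax_k+Bv_k,\quad v_k=u_k-\bar u,\quad \|u_k\|_\infty\le 1,
\end{aligned}\tag{1}
$$

where $Q,P\succeq0$ and $R\succ0$. The state $x_k\in\mathbb R^n$ is measured relative to a setpoint, and $\bar u\in\mathbb R^{n_u}$ is the input that sustains this setpoint. The parameter is $\theta=(x_0,\bar u)$. The case $\bar u=0$, $\theta=x_0$ is called *regulation*. Problem (1) is a multi-parametric quadratic program (mpQP), so its optimizer $u^*(\theta)$ is continuous and piecewise affine [1]. The number of pieces decides whether this *explicit solution* can be computed and stored.

Each of the $D\triangleq n_uN$ scalar inputs is at its lower bound, at its upper bound, or free. This gives $3^D$ candidate active sets, and it is often noted that the explicit solution may therefore grow exponentially with the horizon (see, e.g., [1], [2]). Counting candidates does not settle the matter. For a fixed plant the parameter has fixed dimension, and if each constraint switched across a single hyperplane there would be only polynomially many regions. We know of no earlier proof of superpolynomial growth for a fixed plant, and of no general bound with a base below $3$.

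The same count governs combinatorial mpQP methods. Classical ones [3] enumerate the candidates. Connected-graph methods [4]–[6] search outward from active sets that are known to be optimal. In particular, Arnström and Axehill [6] prove that the optimal active sets are connected under adding or removing one constraint, and obtain a fast solver from this. They do not bound the number of active sets that it visits.

This paper finds the exact worst-case base. The contributions are:

- (i) For every plant, the optimal active sets lie in polynomially many cubes of dimension $D$ (Theorem 1). The method in [6] hence visits at most $\mathrm{poly}(N)\,2^D$ sets (Corollary 1).
- (ii) An open set of third-order plants has at least $2^N$ affine pieces at every horizon (Theorem 2).
- (iii) Single-input regulation can be exponential for all terminal weights, and its base can be arbitrarily close to $2$ (Theorem 3).

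Section II states the optimality conditions and the counting problem. Section III gives the bounds, and Section IV gives two concrete examples. Two longer proofs are placed in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $|\cdot|$ is absolute value or cardinality. The stacked input is $u\in\mathbb R^D$; the index $i$ refers to its scalar components and $k$ to time. When $n_u=1$ we write $r$ for $R$. A plant is *stable* if $A$ has spectral radius below one. Constants, including those in $O(\cdot)$, never depend on $N$.

## II. Preliminaries

### A. Optimality conditions

The gradient $g$ of the cost in (1) with respect to $u$ is given by

$$
g_k=Rv_k+B^T\lambda_{k+1},\qquad \lambda_k=Qx_k+A^T\lambda_{k+1},\qquad \lambda_N=Px_N. \tag{2}
$$

A feasible $u$ is optimal if and only if, for every component $i$,

$$
g_i=0\ \text{ if }|u_i|<1,\qquad u_ig_i\le0\ \text{ if }|u_i|=1. \tag{3}
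$$

An active set satisfies the linear independence constraint qualification (LICQ) exactly when it contains at most one of the two bounds of each input. We identify such a set with a vector $s\in\{-1,0,1\}^D$.

**Definition 1 (Critical region).** The critical region $\Theta_s$ consists of those $\theta$ for which the optimizer satisfies $u_i^*=s_i$ when $s_i\neq0$, and $g_i=0$ when $s_i=0$. We let $\mathbb A_N\triangleq\{s:\Theta_s\ne\emptyset\}$.

This is the collection computed in [6]. It includes active sets whose regions are lower-dimensional, so we use it for the upper bound. For the lower bounds we use a smaller quantity.

**Definition 2 (Affine pieces).** For an open parameter set $\Theta_0$, let $\rho_N(\Theta_0)$ be the number of distinct affine maps that agree with $u^*$ on some nonempty open subset of $\Theta_0$.

The optimizer is affine on each of the finitely many regions, so $\rho_N(\Theta_0)\le|\mathbb A_N|$. We call input $i$ *strictly free* at $\theta$ if $|u^*_i|<1$, and *strictly saturated* if $g_i\ne0$.

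**Lemma 1 (Separating pieces).** *Let $\theta_1,\dots,\theta_K$ lie in the closure of an open set $\Theta_0$. Suppose that for any two of them some input is strictly free at one and strictly saturated at the other. Then $\rho_N(\Theta_0)\ge K$.*

*Proof.* By continuity, both properties persist near each $\theta_j$. Choose there an open subset of $\Theta_0$ on which $u^*$ is affine. For any two of the resulting maps, some component is identically $1$ or identically $-1$ in one, and takes values in $(-1,1)$ in the other. ∎

For a stable plant, we call three terminal weights *standard*: $P=Q$, the solution $P_L$ of $P_L=Q+A^TP_LA$, and the stabilizing solution of the Riccati equation. Each has the form

$$
P=Q+A^TP'A \tag{4}
$$

for some matrix $P'$. By the implicit function theorem, each is a real-analytic function of $(A,B,Q,R)$ when $A$ is stable and $Q,R\succ0$.

> **Problem 1.** For fixed $(A,B,Q,R,P)$, how fast can $|\mathbb A_N|$ and $\rho_N$ grow with $N$?

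### B. Existing bounds

For general parametric problems, exponential growth is classical. Murty [7] gave a linear complementarity problem in which a line meets all complementary cones, and Fathi [8] gave exponential examples with a symmetric positive definite matrix. Exponentially long solution paths are also known for support vector machines [9] and the lasso [10]. These examples use new data for each problem size. In (1), one finite set of matrices must generate the problem for every $N$.

In the other direction, the regulation problem with the Riccati terminal weight stops acquiring new regions at a finite horizon, under suitable compactness assumptions [11].

## III. The growth of the explicit solution

### A. An upper bound for every plant

The following theorem shows that, after the parameters are split into polynomially many classes, each input can reach only one of its two bounds.

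> **Theorem 1 (Covering by cubes).** *Fix any $A$, $B$, $Q\succeq0$, $P\succeq0$ and $R\succ0$, and let $c=(2n+2)(2n+n_u)$. For every $N$ there is a set $Z\subseteq\{-1,1\}^D$ with $|Z|=O(N^c)$ such that*
> $$\mathbb A_N\subseteq\bigcup_{z\in Z}\ \prod_{i=1}^D\{0,z_i\}.$$
> *In particular, $|\mathbb A_N|=O(N^c\,2^{n_uN})$.*

*Proof.* The Hessian of (1) can have exponentially large norm. We first replace it by one of polynomial norm, at the price of a few more parameters.

Split $\mathbb R^n$ into the invariant subspaces of $A$ belonging to eigenvalues of modulus at most one and greater than one. For an input $v$, let $Tv=(x_0,\dots,x_N)$ be the trajectory whose first component vanishes at time $0$ and whose second component vanishes at time $N$. The blocks of $T$ involve only nonnegative powers of $A$ on the first subspace and negative powers on the second. They are thus $O(N^{n-1})$, and $\|T\|=O(N^n)$.

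Let $Ev$ be the initial state of $Tv$, and let $\Phi\xi=(A^k\xi)_{k=0}^N$. The trajectory in (1) is then $x=Tv+\Phi(x_0-Ev)$. With $\hat Q=\operatorname{diag}(Q,\dots,Q,P)$, $\hat R=\operatorname{diag}(R,\dots,R)$ and $H_0=\hat R+T^T\hat QT$, the gradient is

$$
g=\hat Rv+(T-\Phi E)^T\hat Qx=H_0v+T^T\hat Q\Phi(x_0-Ev)-E^T\Phi^T\hat Qx .
$$

Write $v=u-J\bar u$, where $J$ stacks $N$ identity matrices. Then $g-H_0u$ always lies in the subspace

$$
W=\operatorname{range}\begin{bmatrix}H_0J& T^T\hat Q\Phi& E^T\end{bmatrix},\qquad \dim W\le 2n+n_u .
$$

By (3), every optimizer of (1) is therefore of the form

$$
\hat u(w)\triangleq\arg\min_{\|u\|_\infty\le1}\ \tfrac12u^TH_0u+w^Tu\quad\text{for some } w\in W.
$$

Here $\|H_0\|=O(N^{2n})$ and $H_0\succeq r_0I$, where $r_0$ is the smallest eigenvalue of $R$.

Let $\Lambda=\sqrt D\,\|H_0\|$, so that $\|H_0u\|_\infty\le\Lambda$ on the box. Let $[w]$ denote $w$ with each component clipped to $[-\Lambda,\Lambda]$. If $|w_i|>\Lambda$, the $i$th gradient component has the sign of $w_i$, and it does not acquire the opposite sign after clipping. Hence $\hat u(w)=\hat u([w])$. Strong convexity now gives

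$$
\|\hat u(w)-\hat u(w')\|\le\|[w]-[w']\|/r_0. \tag{5}
$$

Divide $[-\Lambda,\Lambda]$ into $O(N^{2n+1})$ intervals of length at most $r_0/\sqrt D$. Cut $W$ by the equations $w_i=\tau$, for all $i$ and all interval endpoints $\tau$. These are $O(N^{2n+2})$ hyperplanes. An arrangement of $M$ hyperplanes in fixed dimension $d$ has $O(M^d)$ faces [12, Ch. 6], so we obtain $O(N^c)$ faces.

If $w$ and $w'$ lie in the same face, then (5) gives $\|\hat u(w)-\hat u(w')\|\le1$. No component of $\hat u$ can then take both values $1$ and $-1$ on that face. Put $z_i=1$ if $\hat u_i=1$ somewhere on the face, and $z_i=-1$ otherwise. Every active set that arises from the face has $s_i\in\{0,z_i\}$ for all $i$. ∎

Algorithm 1 in [6] starts from a member of $\mathbb A_N$ and never revisits a set. From a member of $\mathbb A_N$ it generates all sets obtained by adding or removing one constraint. From a set that violates LICQ it generates all sets obtained by removing one. The second rule applies recursively, so a bound on $|\mathbb A_N|$ alone does not bound the work. The covering in Theorem 1 does.

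**Corollary 1 (Work of the connected-graph method).** *Applied to (1), Algorithm 1 in [6] visits $O(N^{c+1}2^{n_uN})$ active sets.*

*Proof.* By induction, each visited set is contained in a member of $\mathbb A_N$ enlarged by one constraint. It is hence contained in the $D$ constraints active at some $z\in Z$, enlarged by one of the other $D$ constraints. There are at most $|Z|\,D\,2^{D+1}$ such sets. ∎

**Remark 1 (Classical enumeration).** Every $s\in\{-1,0,1\}^D$ is primal feasible and satisfies LICQ. A method that prunes only on these two grounds, as in [3], tests all $3^D$ of them. Exploiting connectedness therefore saves a factor of at least $(3/2)^D/\mathrm{poly}(N)$ for every fixed plant.

### B. A matching lower bound

Suppose that $\bar u=-1$, so that near the setpoint the only relevant constraint is $v_k\ge0$. We construct trajectories along which $v_k+g_k\approx\sigma_k$ for a positive decaying sequence $\sigma_k$. This relation has two complementary solutions at each step, namely $v_k\approx\sigma_k$, $g_k=0$ and $v_k=0$, $g_k\approx\sigma_k$. The next lemma shows that the choices can be made independently. Let $e_a$ and $e_b$ be the last two unit vectors of $\mathbb R^n$.

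**Lemma 2 (Two choices per step).** *Let $n\ge3$ and $n_u=1$. Let $\bar S$ be an invertible matrix of order $n-2$, let $\bar B=(\bar B_s,0,1)$, and suppose that*

$$
\bar B^T\bar Qe_a=\bar B^T\bar Pe_a=1,\qquad \bar r+\bar B^T\bar Qe_b=\bar r+\bar B^T\bar Pe_b=-1. \tag{6}
$$

*Then there is $\eta>0$ with the following property. Let $A=\operatorname{diag}(S,\nu,\varphi)$ with $0<\nu\le\eta$ and $|\varphi|\le\eta\nu$, and let $S,B,Q,P,r$ be within $\eta$ of $\bar S,\bar B,\bar Q,\bar P,\bar r$. For every $N$, every $F\subseteq\{0,\dots,N-1\}$ and every $\sigma_0>0$, there is a trajectory of $x_{k+1}=Ax_k+Bv_k$ whose gradient (2) satisfies*

$$
\begin{aligned}
g_k&=0, & \tfrac12\sigma_k\le v_k&\le\tfrac32\sigma_k &&\text{for }k\in F,\\
v_k&=0, & \tfrac12\sigma_k\le g_k&\le\tfrac32\sigma_k &&\text{for }k\notin F,
\end{aligned}\tag{7}
$$

*where $(\nu/2)^k\sigma_0\le\sigma_k\le\sigma_0$. Moreover, $\|x_k\|\le C\sigma_0$ with $C$ independent of $k$, $N$, $F$ and $\sigma_0$.*

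*Proof.* See Appendix A. ∎

> **Theorem 2 (Exponential growth).** *There is a nonempty open set $\mathcal O$ of data $(A,B,Q,r)$, with $n=3$, $n_u=1$, $A$ stable and $Q\succ0$, such that the following holds for each standard terminal weight. Let $\epsilon>0$ and $\Theta_0=\{\|x_0\|<\epsilon,\ -1<\bar u<-1+\epsilon\}$.*
>
> *(i) For all data in $\mathcal O$ and all $N$, $\rho_N(\Theta_0)\ge2^N$.*
>
> *(ii) For almost all data in $\mathcal O$ and all $N$, the applied control $u_0^*$ has at least $2^{N-1}$ distinct gains $\partial u_0^*/\partial x_0$ on $\Theta_0$.*

*Proof.* (i) Consider

$$
A=\begin{bmatrix}\frac12&0&0\\0&\nu&0\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\1\end{bmatrix},\quad
Q=\begin{bmatrix}11&1&-3\\1&1&0\\-3&0&1\end{bmatrix},\quad r=1. \tag{8}
$$

The leading principal minors of $Q$ are $11$, $10$ and $1$, so $Q\succ0$. Also, $B^TQ=(8,1,-2)$. At $\nu=0$ we have $Ae_a=Ae_b=0$, so (4) shows that (6) holds for each standard terminal weight. Let $\eta$ be valid in Lemma 2 for all three.

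Fix $\nu>0$ so small that (8) and its standard terminal weights satisfy the hypotheses of the lemma with strict inequalities. The eigenvalues of $A$ are then real and simple. Every nearby matrix is thus diagonalized by a real similarity close to the identity. In the new coordinates, the hypotheses hold for all data in a neighborhood $\mathcal O$ of (8).

Given $F$, take the trajectory from Lemma 2 with $\sigma_0$ so small that $\|x_0\|<\epsilon$ and $\sigma_0\le1$. By (7), the input $u_k=v_k-1$ satisfies (3) at $\theta=(x_0,-1)$. It is strictly free for $k\in F$ and strictly saturated for $k\notin F$. Lemma 1, applied to the $2^N$ sets $F$, proves (i).

(ii) Near the parameter just constructed, the set of free inputs remains $F$. If $0\in F$, the gain there is

$$
K_F=-(r+B^TP_1B)^{-1}B^TP_1A .
$$

Here $P_N=P$, and $P_k$ is obtained from $P_{k+1}$ by a Riccati step if $k\in F$, and by $P_k=Q+A^TP_{k+1}A$ otherwise. Each $K_F$ is real-analytic on the connected set of all data with $A$ stable, $Q\succ0$ and $r>0$.

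Evaluate these functions at $A=\operatorname{diag}(\frac12,0,0)$, $B=(1,0,0)$, $Q=I$, $r=1$. The first diagonal entry $p_k$ of $P_k$ starts at $p_N\in[1,\frac43]$ and is updated by

$$
p\mapsto1+\frac{p}{4(1+p)}\qquad\text{or}\qquad p\mapsto 1+\frac p4 .
$$

These maps are injective, and they send $[1,\frac43]$ onto the disjoint subintervals $[\frac98,\frac87]$ and $[\frac54,\frac43]$. Hence $p_1$ determines $F$, and so does the first entry $-p_1/(2+2p_1)$ of $K_F$.

For distinct sets $F,F'$ that contain $0$, the analytic function $K_F-K_{F'}$ is therefore not identically zero, and it vanishes only on a null set. There are countably many triples $(N,F,F')$, which proves (ii). ∎

Almost all plants in $\mathcal O$ are controllable. Part (ii) shows that merging regions with the same applied control does not remove the exponential growth.

The pieces of decoupled problems multiply, so $n_u$ copies of a plant in $\mathcal O$ have at least $2^{n_uN}$ pieces. Together with Theorem 1, this solves Problem 1.

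**Corollary 2 (Exact growth rate).** *For every $n_u$ and every $n\geq 3n_u$, the largest possible value of $\limsup_N|\mathbb A_N|^{1/N}$ over all fixed data is $2^{n_u}$. The same holds for $\rho_N$.*

For $n>3n_u$, add states that are decoupled from the inputs. In particular, no method that lists the explicit solution can improve on Corollary 1 by more than a polynomial factor in the worst case.

### C. Regulation to the origin

Theorem 2 uses setpoints close to an actuator limit. In regulation the equilibrium input lies at the center of its range, and one might hope that this excludes the phenomenon. It does not, because inputs that saturate periodically can hold the remaining inputs exactly at their limit.

> **Theorem 3 (Regulation).** *For every $L\ge4$ there are a stable, controllable single-input plant with $n=L+3$ states, weights $Q\succ0$ and $r>0$, and a number $\beta>1$, such that the regulation problem has the following properties.*
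>
> *(i) For every terminal weight $P\succeq0$, $\rho_N(\mathbb R^n)\ge\beta^N$ for all sufficiently large $N$.*
>
> *(ii) For some $P\succ0$, $\rho_N(\mathbb R^n)\ge2^{(1-3/L)N}$ whenever $L$ divides $N$.*

*Proof.* See Appendix B. ∎

Thus seven states suffice for exponential growth with the Riccati terminal weight. By (ii), the base in Theorem 1 cannot be lowered even for single-input regulation.

**Remark 2 (Large initial states).** Theorem 3 needs an unbounded parameter set. For a stable plant and bounded $x_0$, the choice $u=0$ bounds the optimal cost uniformly in $N$. Only a bounded number of inputs can then saturate, which leaves polynomially many active sets. Section IV-B shows that bounded initial states suffice for an unstable plant with two inputs.

### D. Comparison with similar results

Doubling the number of pieces with each added variable, through a rapidly decreasing sequence of scales, is the idea behind the examples in [7]–[9]. Lemma 2 produces this doubling from a time-invariant plant, in a way that survives perturbations of the data and the coupling to future stages. Löfberg [13] embeds saturated linear dynamics in MPC with horizon one to prove that stability is undecidable. That work concerns the closed loop at a fixed horizon, and does not count regions. The last step in Appendix B is a form of exponential decay of sensitivity, as in [14], [15]; we prove the version that is needed.

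## IV. Examples

### A. A concrete third-order plant

Take (8) with $\nu=1/100$ and $P=Q$. In the notation of Appendix A we have $\sigma_k=\nu^k\sigma_0$ and $|x^s_k|\le3\sigma_k/(1-2\nu)$. The error term in (9) is exactly

$$
\sigma_k\varepsilon_k=8x^s_{k+1}+\sum_{j=1}^{N-1-k}2^{-j}\big(11x^s_{k+1+j}+\sigma_{k+j}-3v_{k+j}\big).
$$

Consequently,

$$
|\varepsilon_k|\le\frac{24\nu}{1-2\nu}+\frac{\nu}{2-\nu}\Big(\frac{33\nu}{1-2\nu}+\frac{11}2\Big)<0.28 .
$$

The proof of Lemma 2 only requires $|\varepsilon_k|\le\frac12$. This plant therefore has at least $2^N$ pieces for every $N$, which is more than $10^9$ at $N=30$.

### B. Regulation on a bounded set

Take a plant in $\mathcal O$, and add a second input $u'_k\in[-1,1]$ and a state $y_{k+1}=2y_k+u'_k$. Drive the original plant by $v_k=u_k-u'_k$, and add $\frac12(2y_k^2+u_k'^2)$ to its stage cost. This is a regulation problem with positive definite weights. Its Riccati terminal weight is block diagonal, with $y$-entry at least $2$.

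Let $y_0=1$ and $u'_k=-1$ for all $k$. Then $y_k=1$, and the costate of $y$ is at least $2$. The gradient with respect to $u'_k$ is hence at least $1-g_k$, which is positive along the trajectories of Lemma 2 when $\sigma_0$ is small. Since $v_k=u_k+1$, these trajectories are optimal. By Lemma 1, every neighborhood of the state $(0,0,0,1)$ meets at least $2^N$ pieces.

## V. Conclusion

For a fixed plant with bounded inputs, the worst-case size of the explicit solution is $2^{n_uN}$ up to a polynomial factor. The upper bound holds for all plants and also covers the active sets visited by the connected-graph method in [6]. The lower bound is attained on an open set of third-order plants.

The lower bounds concern exact solutions and do not rule out small approximate ones. The upper bound does not cover state constraints. Its extension to that case, and the best degree of the polynomial factor, remain open.

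## Appendix

### A. Proof of Lemma 2

In this proof, the constants in $O(\cdot)$ depend only on the barred data, and $\eta$ is taken sufficiently small. Write $x=(x^s,x^a,x^b)$ and $B=(B_s,\delta,b)$, so that $|\delta|\le\eta$ and $|b-1|\le\eta$.

For $t\in[\frac12,\frac32]^F$, put $t_k=0$ for $k\notin F$ and define

$$
\sigma_{k+1}=\nu(1+\delta t_k)\sigma_k,\qquad v_k=t_k\sigma_k .
$$

Then $\nu/2\le\sigma_{k+1}/\sigma_k\le2\nu$. Let $x$ be the trajectory with input $v$ and boundary values

$$
x^a_0=\sigma_0/\nu,\qquad x^b_0=0,\qquad x^s_N=0 .
$$

It exists and is unique because $S$ is invertible. We estimate its three components.

- By induction, $x^a_k=\sigma_k/\nu$. Hence $x^a_{k+1}=\sigma_k+\delta v_k=\sigma_k+O(\eta)\sigma_k$.
- We have $x^b_{k+1}=\varphi x^b_k+bv_k$. If $|x^b_k|\le4\sigma_{k-1}$, then $|\varphi x^b_k|\le8\eta\sigma_k$, and so $|x^b_{k+1}|\le4\sigma_k$. By induction, $x^b_{k+1}=v_k+O(\eta)\sigma_k$.
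- We have $x^s_k=-\sum_{j=k}^{N-1}S^{k-j-1}B_sv_j$. This sum is dominated by a geometric series once $2\eta\|S^{-1}\|\le\frac12$. Hence $x^s_k=O(\sigma_k)$ and $x^s_{k+1}=O(\eta)\sigma_k$.

Together, these give

$$
x_{k+1}=\sigma_ke_a+v_ke_b+O(\eta)\sigma_k ,
$$

as well as the asserted bound on $\|x_k\|$.

Let $Q_j=Q$ for $j<N$ and $Q_N=P$. By (2),

$$
g_k=rv_k+\sum_{j=k+1}^NB^T(A^T)^{j-k-1}Q_jx_j .
$$

Since $\|x_j\|=O\big((2\eta)^{j-k-1}\sigma_k\big)$ and $\|A\|=O(1)$, the terms with $j\ge k+2$ sum to $O(\eta)\sigma_k$. By (6), the remaining terms equal $\sigma_k-v_k+O(\eta)\sigma_k$. Therefore

$$
g_k=\sigma_k\big(1-t_k+\varepsilon_k(t)\big), \tag{9}
$$

where $\varepsilon_k$ is continuous in $t$ and $\varepsilon_k=O(\eta)$, uniformly in $k$, $N$, $F$ and $t$.

Choose $\eta$ so that $|\varepsilon_k|\le\frac12$. The map $t\mapsto(1+\varepsilon_k(t))_{k\in F}$ then sends $[\frac12,\frac32]^F$ into itself, and it has a fixed point by Brouwer's theorem. At the fixed point, (9) gives (7). ∎

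### B. Proof of Theorem 3

Call $(x,u,\lambda)$ an *extremal* if it satisfies the dynamics and the costate recursion in (2), with $v=u$ and without the terminal condition. Its gradient is $g_k=ru_k+B^T\lambda_{k+1}$. Sums of extremals are extremals. We design the plant, add three extremals, and then impose the terminal condition.

*Step 1: The plant and the weights.* Let $\Pi$ be the cyclic shift of order $L$, and let $\omega=\exp(2\pi\mathrm i/L)$. For $0\le\nu<\frac14$ put

$$
S=\operatorname{diag}(\Pi/2,\ 1/4),\quad B_s=(e_1,1),\quad A=\operatorname{diag}(S,\nu,0),\quad B=(B_s,\nu,1).
$$

Then $\|A\|=\frac12$. For $\nu>0$ the eigenvalues of $A$ are distinct and $(A,B)$ is controllable. Let $G(z)=(zI-A)^{-1}B$.

The vectors $G(\omega^0),\dots,G(\omega^{L-1}),B,e_a,e_b$ form a basis of $\mathbb C^n$. Indeed, the first $L+1$ coordinates of a linear dependence give a function $a\mapsto c_*+\sum_jc_j/(\omega^j-a)$ that vanishes at the $L+1$ eigenvalues of $S$. Its numerator has degree at most $L$, so all its coefficients are zero. The coefficients of $e_a$ and $e_b$ then vanish as well.

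Set $\gamma=1-\cos(2\pi/L)\in(0,1]$, $r=\gamma/L$, and

$$
h_0=\frac{\gamma}{L-2},\qquad h_j=1-\cos\frac{2\pi j}{L}-\frac\gamma2\quad(1\le j<L).
$$

All $h_j$ exceed $r$. Define a Hermitian form $Q$ by its Gram matrix in the above basis. The vectors $G(\omega^j)$ have squared norms $h_j-r$ and are orthogonal to all other basis vectors. The Gram matrix of $(B,e_a,e_b)$ is

$$
\begin{bmatrix}2+(r+1)^2&1&-(r+1)\\1&1&0\\-(r+1)&0&1\end{bmatrix}\succ0 .
$$

Thus $Q\succ0$, and $Q$ depends continuously on $\nu$. It is real, because conjugation exchanges $G(\omega^j)$ with $G(\omega^{L-j})$ and $h_j=h_{L-j}$ for $1\le j<L$. By construction,

$$
r+G(\omega^{-j})^TQ\,G(\omega^j)=h_j\qquad(0\le j<L). \tag{10}
$$

At $\nu=0$, condition (6) holds with $\bar P=P_L$, by (4). Take $\eta$ from Lemma 2. Fix $0<\nu<\eta$ so small that $B$, $Q$ and $P_L$ are within $\eta/4$ of their values at $\nu=0$.

We also need that

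$$
B^TP_Ly\ne0\quad\text{for each eigenvector $y$ of $A$ with an eigenvalue }a=\omega^j/2. \tag{11}
$$

Summing the series for $P_L$ gives $B^TP_Ly=a^{-1}G(1/a)^TQy$. By controllability there is a real vector $p$ with $p^TG(z)=(z^L-1)/\det(zI-A)$. This function has a pole at $a$, so $p^Ty\ne0$, and it is nonzero at $1/a$. Replacing $Q$ by $Q+\tau pp^T$ therefore gives (11) for all but finitely many $\tau$, and it preserves (10). Choose such a $\tau>0$ so small that $Q$ and $P_L$ stay within $\eta/2$ of the barred data.

*Step 2: Three extremals.* Let $\mathcal K$ be the set of times $k\in\{0,\dots,N-1\}$ with $k\not\equiv0,\pm1\pmod L$.

The first extremal is periodic. Its input is $u^{\rm p}_k=1$ for $k\equiv0$, and $u^{\rm p}_k=-1$ otherwise. We have $u_k^{\rm p}=\sum_jc_j\omega^{jk}$ with $c_0=(2-L)/L$ and $c_j=2/L$ for $j\neq0$. Take

$$
x^{\rm p}_k=\sum_jc_jG(\omega^j)\omega^{jk},\qquad \lambda^{\rm p}_k=\sum_{l\ge0}(A^T)^lQx^{\rm p}_{k+l}.
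$$

By (10), the gradient is

$$
g^{\rm p}_k=\sum_jh_jc_j\omega^{jk}=\frac1L\sum_j(2-\gamma-\omega^j-\omega^{-j})\,\omega^{jk}.
$$

It equals $2-\gamma$ for $k\equiv0$, equals $-1$ for $k\equiv\pm1$, and vanishes on $\mathcal K$.

The second extremal has zero input, a state $x^{\rm c}_k=A^kx^{\rm c}_0$ supported on the first $L$ coordinates, and costate $P_Lx^{\rm c}_k$. By (11), the map $x^{\rm c}_0\mapsto(B^TP_LA^{k+1}x^{\rm c}_0)_{k\ge0}$ is injective. It is hence a bijection onto the $L$-dimensional space of real sequences with $g_{k+L}=2^{-L}g_k$. For $M\ge2$ we may thus choose $x^{\rm c}_0$ so that

$$
g^{\rm c}_k=-M\,2^{N-k}u^{\rm p}_k\ \text{ for }k\equiv0,\pm1,\qquad g^{\rm c}_k=0\ \text{ otherwise}.
$$

The final state $x^{\rm c}_N$ equals $M$ times a nonzero vector that depends only on $N$ modulo $L$.

The third extremal is supplied by Lemma 2. We use $\sigma_0=\frac12$, any set $F\subseteq\mathcal K$, and a terminal weight $\tilde P$ within $\eta/2$ of $P_L$.

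Let $(x^\circ,u^\circ,\lambda^\circ)$ be the sum of the three extremals, with gradient $g^\circ$. By (7):

- For $k\in F$, we have $g^\circ_k=0$ and $-1+\sigma_k/2\le u^\circ_k\le-\frac14$.
- For $k\in\mathcal K\setminus F$, we have $u^\circ_k=-1$ and $g^\circ_k\ge\sigma_k/2$.
- For $k\notin\mathcal K$, we have $u^\circ_k=u^{\rm p}_k$ and $u^\circ_kg^\circ_k\le2-2M+\frac34<0$.

Hence $(u^\circ,g^\circ)$ satisfies (3). Only the terminal condition remains. Put $\mu=\lambda^{\rm p}_N-P_Lx^{\rm p}_N$, which depends only on $N$ modulo $L$.

*Step 3: Proof of (ii).* Let $L$ divide $N$. The vector $\xi=x^{\rm p}_N+x^{\rm c}_N$ is independent of $N$, and $\|\xi\|\to\infty$ as $M\to\infty$. The symmetric matrix

$$
\Delta=\frac{\mu\xi^T+\xi\mu^T}{\|\xi\|^2}-\frac{(\mu^T\xi)\,\xi\xi^T}{\|\xi\|^4}
$$

satisfies $\Delta\xi=\mu$ and $\|\Delta\|\le3\|\mu\|/\|\xi\|$. Fix $M$ so large that $P=P_L+\Delta$ is positive definite and within $\eta/2$ of $P_L$. Take $\tilde P=P$.

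Then $P\xi=\lambda^{\rm p}_N+P_Lx^{\rm c}_N$, so $\lambda^\circ_N=Px^\circ_N$. Thus $u^\circ$ is the optimizer at $x^\circ_0$. Lemma 1, applied to all $F\subseteq\mathcal K$, gives $\rho_N\ge2^{|\mathcal K|}=2^{(1-3/L)N}$.

*Step 4: Proof of (i).* Take $M=2$ and $\tilde P=P_L$, so that $\lambda^\circ_N=P_Lx^\circ_N+\mu$. Let $P\succeq0$ be arbitrary. Let $u$, $x$ and $g$ be the optimizer, trajectory and gradient for this terminal weight at $x_0=x_0^\circ$. Below, $C$ denotes constants independent of $k$, $N$ and $F$.

The state $x_N^\circ$ is bounded, both inputs lie in $[-1,1]$, and $\|A\|=\frac12$. Hence $\|x_N\|\le C$. From (2),

$$
g-g^\circ=H(u-u^\circ)+d,\qquad d_k=B^T(A^T)^{N-1-k}\big((P-P_L)x_N-\mu\big),
$$

where $H$ is the Hessian for the terminal weight $P_L$. Its entries are $H_{kj}=B^TP_LA^{|k-j|}B$, plus $r$ on the diagonal. Thus

$$
H\succeq rI,\qquad |H_{kj}|\le C2^{-|k-j|},\qquad |d_k|\le C2^{-(N-k)}.
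$$

For $q\in(\frac12,1)$ let $\Omega=\operatorname{diag}(q^{k-N})$. Bounding row and column sums gives

$$
\|\Omega H\Omega^{-1}-H\|\le C\sum_{j\ge1}2^{-j}(q^{-j}-1).
$$

Fix $q$ so close to one that this is at most $r/2$. The choice does not depend on $P$.

Both $(u,g)$ and $(u^\circ,g^\circ)$ satisfy (3), so $(u_k-u_k^\circ)(g_k-g_k^\circ)\le0$ for every $k$. Multiply by $\Omega_{kk}^2$ and sum. With $\zeta=\Omega(u-u^\circ)$ we obtain

$$
\tfrac r2\|\zeta\|^2\le\zeta^T\Omega H\Omega^{-1}\zeta\le-\zeta^T\Omega d\le C\|\zeta\| ,
$$

where the last step uses $2q>1$. Hence $\|\zeta\|\le C$. Since $\Omega(g-g^\circ)=\Omega H\Omega^{-1}\zeta+\Omega d$, it follows that

$$
|u_k-u^\circ_k|+|g_k-g^\circ_k|\le Cq^{N-k}.
$$

Choose $\alpha\in(0,1)$ with $q^{1-\alpha}<(\nu/2)^\alpha$. For large $N$ and all $k\le\alpha N$,

$$
Cq^{N-k}<\tfrac14(\nu/2)^k\le\tfrac12\sigma_k .
$$

By the first two items in Step 2, an input $u_k$ with $k\in\mathcal K$ and $k\le\alpha N$ is then strictly free if $k\in F$, and strictly saturated otherwise. Lemma 1 gives

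$$
\rho_N\ge2^{(1-3/L)\alpha N-O(1)} .
$$

This proves (i) for any $\beta$ with $1<\beta<2^{(1-3/L)\alpha}$. ∎
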